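\documentclass[12pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\1}{\mathbf{1}}

\begin{document}

\title{Indirect Inference Without Multipliers:\\ Sharp Bounds in the Gaussian Boundary Experiment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Frazier and Renault (2020) obtain Gaussian indirect inference near the boundary of an auxiliary model by combining simulation with a Newton step, which carries the same information as the Kuhn-Tucker multipliers. We determine how much of this conclusion simulation can deliver alone. We work in the Gaussian limit experiment of a just-identified model with one active constraint, and allow every randomized function of the constrained estimator. When the auxiliary score is centered, a worst-case bias of $b$ costs a standard deviation of exact order $1/(b\log^2(1/b))$, and inflating the variance by a factor $V$ leaves a worst-case distance to normality of exact order $1/(V\log^2V)$. With $q$ orthogonal sign constraints, losing the multipliers raises the minimax mean squared error for the average coefficient by a factor of exact order $\sqrt q/\log^2q$. We also obtain the three orders for any fixed bias in the score. The upper and lower bounds come from one explicit Wiener-Hopf factorization.
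\end{abstract}

\section{Introduction}

Indirect Inference (hereafter, I-I), as developed by Gourieroux, Monfort and Renault (1993), Smith (1993) and Gallant and Tauchen (1996), estimates a structural model by comparing how an auxiliary model fits observed and simulated data. The auxiliary parameters often have to obey inequality constraints, and near the boundary their estimator is not asymptotically normal (Andrews, 1999). Calzolari, Fiorentini and Sentana (2004) (hereafter, CFS) restore normality by also matching the Kuhn-Tucker multipliers. Frazier and Renault (2020) (hereafter, FR) show that this amounts to taking one Newton step from the constrained estimator, a device also studied by Ketz (2018) and Fry (2026). They obtain a centered Gaussian limit even if the pseudo-true value drifts to the boundary and the auxiliary score has a nonzero limiting mean, which they call a boundary bias.

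The result of FR has two ingredients:

\noindent(i) derivatives of the observed criterion at the constrained estimate;

\noindent(ii) simulation from the structural model, which cancels the boundary bias.

A natural improvement would be to drop (i). It asks the criterion to be well behaved at the boundary, although constraints are often imposed because the criterion misbehaves there. Moreover, simulation is a general tool for removing bias (Gourieroux, Renault and Touzi, 2000), and the law of the constrained estimator does identify the distance to the boundary. CFS and FR observe that the usual I-I estimators can fail without (i). This leaves open what other estimators can do with unlimited simulation and, if necessary, a larger variance.

We answer this question in the Gaussian limit experiment. With one active constraint, (i) can be dropped if and only if a certain over-identification condition holds (Proposition 1). The condition fails in every just-identified model. There the problem reduces to estimating $h>0$ from the positive part of $X\sim N(h+\delta,1)$, where $\delta$ is the standardized boundary bias. Our contribution is to solve three versions of this problem up to constant factors, for every fixed $\delta$. For $\delta=0$, the best attainable worst-case orders are as follows.

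\begin{center}
\begin{tabular}{lcc}
\hline\hline
 & With multipliers & Without\\ \hline
Standard deviation, if the bias is at most $b$ & $1$ & $1/(b\log^2(1/b))$\\
Distance of the error from $N(0,V)$, $V$ large & $0$ & $1/(V\log^2V)$\\
Mean squared error for the average of $q$ such $h$ & $1/q$ & $1/(\sqrt q\log^2q)$\\
\hline\hline
\end{tabular}
\end{center}

The second line carries over to just-identified I-I models whose constrained estimator converges in total variation. The same bounds also limit what derivatives can achieve. For a Huber-type criterion, which lies outside the assumptions of FR, they apply to every statistic computed from the increments of the criterion on the feasible set, although the unconstrained estimator is exactly Gaussian and efficient.

Earlier impossibility results give qualitative conclusions in this setting. Andrews (2000) shows that the bootstrap fails at a boundary. Hirano and Porter (2012) rule out unbiased and regular estimators of nondifferentiable functionals. Our target is linear and it is the observation that has a kink, but the proof of Proposition 1 adapts their use of characteristic functions. Doss and Sethuraman (1989) and Liu and Brown (1993) give conditions under which removing bias forces the variance to diverge. Quantitative bounds follow from the methods of Low (1995), Cai and Low (2011), Polyanskiy and Wu (2019) and Derumigny and Schmidt-Hieber (2023) once least favorable priors are available. We use those methods, and our work lies in constructing the priors and a matching estimator. Censored mixtures are studied by Tai and Aragam (2023), for finitely many Gaussian components with bounded means, and by Greenshtein and Ritov (2026), through maximum likelihood. To our knowledge, none of the three rates above was known, even up to logarithms.

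Section 2 describes the limit experiment and settles when the multipliers are needed. Section 3 states the sharp bounds, Section 4 gives examples, and Section 5 concludes. Proofs are collected in the appendix.

\section{Constrained Auxiliary Estimation Near the Boundary}

\subsection{The Limit Experiment}

Let $\hat\beta^r_T$ maximize an auxiliary criterion $Q_T(\beta)$, $\beta\in\R^{d_\beta}$, over a constraint set. Suppose that near the limiting pseudo-true value $\beta^0$ the only constraint is $\beta_1\ge0$, and that $\beta^0_1=0$. The structural parameter is $\theta_T=\theta^0+\eta/\sqrt T$, with $\theta^0$ interior to $\Theta\subset\R^{d_\theta}$. Its pseudo-true value is $\beta^0+D\eta/\sqrt T+o(T^{-1/2})$, where $D$ has full column rank. As in FR, this value satisfies the constraint strictly, so we let $\eta$ range over $\mathcal E=\{\eta:(D\eta)_1>0\}$, assumed nonempty.

Suppose the Hessian of $Q_T$ tends to $-\mathcal J$ and the scaled score at the pseudo-true value tends to $N(\delta^0,\mathcal I)$. Here $\mathcal J$ and $\mathcal I$ are positive definite, and $\delta^0$ does not depend on $\eta$. After centering at $\beta^0$ and scaling by $\sqrt T$, the Newton-step estimator of FR and the constrained estimator have the usual weak limits
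\[
Y\sim N(D\eta+\mathcal J^{-1}\delta^0,\Sigma)\qquad\text{and}\qquad Y^r=Y+vY_1^-,
\]
where $\Sigma=\mathcal J^{-1}\mathcal I\mathcal J^{-1}$, $v=\mathcal J^{-1}e_1/(e_1'\mathcal J^{-1}e_1)$ and $x^\pm=\max(\pm x,0)$. The limit of the scaled multiplier is proportional to $Y_1^-$.

We call an estimator \emph{multiplier-free} if it depends on the observed sample only through $\hat\beta_T^r$. It may be randomized and may use full knowledge of the structural model. The class contains Wald and score I-I based on $\hat\beta^r_T$ alone with a fixed weighting matrix, for any number of simulations. It also contains all their iterated parametric bootstrap corrections. Weak convergence does not control arbitrary measurable functions of $\hat\beta^r_T$. In Corollary 1, and only there, we therefore use a stronger condition.

\medskip
\noindent\textbf{Assumption B:} For every $\eta\in\mathcal E$, the law of $\sqrt T(\hat\beta^r_T-\beta^0)$ under $\theta_T$ converges to that of $Y^r$ in total variation.

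\subsection{When the Multiplier Is Needed}

\noindent\textbf{Proposition 1:} If $v\notin\mathrm{range}(D)$, there is an affine function $\hat\eta$ of $Y^r$ such that $\hat\eta-\eta$ has the same centered Gaussian law for all $\eta\in\mathcal E$. If $v\in\mathrm{range}(D)$, there is no randomized function $\hat\eta$ of $Y^r$ for which the law of $\hat\eta-\eta$ is free of $\eta\in\mathcal E$.\hfill$\square$

\medskip
When $d_\beta=d_\theta$ we are always in the second case. Put
\[
\sigma_1^2=\Sigma_{11},\qquad h=(D\eta)_1/\sigma_1,\qquad\delta=(\mathcal J^{-1}\delta^0)_1/\sigma_1,\qquad X=Y_1/\sigma_1.
\]
The constrained coordinate then gives the scalar experiment
\begin{equation}\label{exp}
X=h+\delta+Z,\qquad Z\sim N(0,1),\qquad h>0,\qquad\text{only $X^+$ is observed.}
\end{equation}
A \emph{rule} $\hat h$ is any randomized function of $X^+$. The number $\delta\in\R$ is fixed and known. From now on $c$ and $C$ denote positive constants that depend only on $\delta$ and may change between lines. The same applies to the constants implicit in $O(\cdot)$, $\asymp$ and ``large''.

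\section{Indirect Inference Without Multipliers}

\subsection{A Corrector and Two Priors}

All our bounds are indexed by a frequency cutoff $a$. Write
\begin{equation}\label{scales}
\eps=e^{-a^2/2},\qquad M_a=\frac{e^{a^2/4-\delta a/2}}{a^2},\qquad b_a=\eps M_a,\qquad\text{so that}\qquad b_aM_a=\frac{e^{-\delta a}}{a^4}.
\end{equation}
The first lemma gives a function that cancels the unobserved part of $X$ and has almost zero mean.

\medskip
\noindent\textbf{Lemma 1:} For large $a$ there are a function $G_a$ and a number $\kappa=O(a)$ such that
\[
G_a(x)=x^--\kappa\ \text{ for }x\le0,\qquad\sup_{x>0}|G_a(x)|\le CM_a,\qquad\sup_{h>0}|E_hG_a(X)|\le Cb_a.\tag*{$\square$}
\]

The second gives two distributions for $h$ that are hard to distinguish from $X^+$ but disagree on the mean of the missing multiplier, $\psi(h)=E_hX^-$.

\medskip
\noindent\textbf{Lemma 2:} For large $a$ there are probability densities $p_0,p_1$ on $(0,\infty)$ and a number $\omega\asymp b_a$ with the following properties, where $\mu=p_1-p_0$ and $P_i$ is the law of $X^+$ when $h\sim p_i$.

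\noindent(i) $\chi^2(P_1,P_0)\le C\eps^2$.

\noindent(ii) $\int\psi(h)\mu(h)\,dh=-\omega(1+o(1))$ as $a\to\infty$.

\noindent(iii) $\int\log(2+h)|\mu(h)|\,dh<\infty$, and $\int\sin(th)\mu(h)\,dh=\omega t+O(\omega a^5t^2)$ for $|t|\le1$.\hfill$\square$

\medskip
The idea behind both is the following. Requiring $E_hG(X)=0$ for $h>0$, with $G$ prescribed on the negative axis, is a Wiener-Hopf equation. Its symbol has modulus $e^{-t^2/2}$, which decays too fast for the classical factorization (Krein, 1958). Once the modulus is floored at $\eps$, the factors can be written down, and each carries about the square root of the floor. This is why the corrector has size about $\eps^{-1/2}$ and bias about $\eps^{1/2}$. The signed density $\mu$ comes from a second difference of such a factor with respect to $a$.

\subsection{The Cost of Removing Bias}

Let $S(b)$ be the infimum of $\sup_{h>0}\mathrm{Var}_h(\hat h)^{1/2}$ over all rules with $\sup_{h>0}|E_h\hat h-h|\le b$.

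\medskip
\noindent\textbf{Theorem 1:} In experiment \eqref{exp}, as $b\to0$,
\[
S(b)\asymp\frac{\exp\{-2\delta\sqrt{\log(1/b)}\}}{b\,\log^2(1/b)}.\tag*{$\square$}
\]

With the multiplier, $X-\delta$ is unbiased and has unit variance. Without it, the bias can still be made uniformly small, but halving the bias roughly doubles the standard deviation. The boundary bias, which has no effect on the limit in FR, now changes the order of the cost, though not its exponent.

\subsection{The Cost of Normality}

In the limit, the FR estimator with $H$ simulated paths has error $N(0,V)$ with $V=1+1/H$. We allow a rule to aim at any $V$. Let
\[
\Delta_K(V)=\inf_{\hat h}\ \sup_{h>0}\ d_K\bigl(\mathcal L_h(\hat h-h),N(0,V)\bigr),
\]
where $\mathcal L$ denotes the law and $d_K$ is the Kolmogorov distance. This is the smallest attainable worst-case coverage error of one-sided Gaussian confidence bounds. Define $\Delta_{TV}(V)$ in the same way with the total variation distance.

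\medskip
\noindent\textbf{Theorem 2:} In experiment \eqref{exp}, $\Delta_K(V)>0$ for every $V>0$. As $V\to\infty$,
\[
\Delta_K(V)\asymp\Delta_{TV}(V)\asymp\Delta(V):=\frac{\exp\{-\delta\sqrt{2\log V}\}}{V\log^2V}.\tag*{$\square$}
\]

Merely adding noise to $X^+$ leaves a standardized bias of order $V^{-1/2}$. The optimal rule roughly squares this error, and no rule does better. A coverage error of $\alpha$ thus requires $V=\alpha^{-1+o(1)}$. In a just-identified model, the other coordinates of the constrained estimator do not help.

\medskip
\noindent\textbf{Corollary 1:} Let $d_\beta=d_\theta$, let Assumption B hold, and put $\xi(\theta)=e_1'D\theta/\sigma_1$. There is a $V_0$, depending only on $\delta$, such that for every $V>0$ and every sequence of multiplier-free estimators $\hat\xi_T$,
\[
\sup_{\eta\in\mathcal E}\ \limsup_{T\to\infty}\ d_K\Bigl(\mathcal L_{\theta_T}\bigl(\sqrt T\{\hat\xi_T-\xi(\theta_T)\}\bigr),N(0,V)\Bigr)\ge c\,\Delta(\max\{V,V_0\}).
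\]
For $V\ge V_0$, some such sequence, built with knowledge of $\xi(\theta^0)$, $\sigma_1$ and $\delta$, makes the left side at most $C\Delta(V)$.\hfill$\square$

\subsection{Many Constraints}

With one constraint, a user who cares only about mean squared error can tolerate the bias. With many, the biases add up. Let $X_j\sim N(h_j+\delta,1)$, $j=1,\dots,q$, be independent, and let $\bar h$ be the average of the $h_j$.

\medskip
\noindent\textbf{Theorem 3:} Taking the infimum over all randomized functions of $(X_1^+,\dots,X_q^+)$, as $q\to\infty$,
\[
\inf_{\hat h}\ \sup_{h_1,\dots,h_q>0}E(\hat h-\bar h)^2\asymp\frac{\exp\{-\delta\sqrt{\log q}\}}{\sqrt q\,\log^2q}.\tag*{$\square$}
\]

The average of the $X_j-\delta$ has mean squared error $1/q$. Up to subpolynomial factors, discarding the multipliers therefore reduces $q$ effective observations to $\sqrt q$.

\section{Illustrative Examples}

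\subsection{Regression With Sign Constraints}

Let $y=\mathbf W\theta+e$, with $e\sim N(0,\mathrm{Id}_T)$, $\mathbf W'\mathbf W=T\,\mathrm{Id}_q$ and all $\theta_j>0$. The auxiliary criterion is $-\|y-\mathbf W\beta\|^2/(2T)$, maximized subject to $\beta\ge0$. Put $X=\mathbf W'y/\sqrt T\sim N(\sqrt T\theta,\mathrm{Id}_q)$. The constrained estimator is $X^+/\sqrt T$, the multipliers are $X^-/\sqrt T$, and the Newton step returns $X/\sqrt T$. Our experiment is thus exact in finite samples, with $\delta=0$.

Consider $\tau=q^{-1/2}\sum_j\theta_j$. The FR estimator, computed over $\theta\in\R^q$, has error $N(0,(1+1/H)/T)$ for every $q\le T$. Plugging in the constrained estimator gives a worst-case mean squared error of order $q/T$. By Theorem 3, the best multiplier-free estimator attains the order $\sqrt q/(T\log^2q)$. Hence no such estimator has risk uniformly $O(1/T)$ when $q\to\infty$, however slowly.

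\subsection{A Robust Auxiliary Criterion}

Keep the same data and fix $\delta>0$. Let $\ell$ be a smoothed Huber loss: it is even, convex and twice continuously differentiable, it equals $x^2/2$ near zero, and $\ell'$ attains its minimum exactly on $(-\infty,-\delta]$. Take
\[
Q_T(\beta)=-\frac1T\sum_{j=1}^q\bigl\{\ell(X_j-\sqrt T\beta_j)-\ell(X_j)\bigr\},
\]
normalized so that $Q_T(0)=0$. The unconstrained maximizer is again $X/\sqrt T$.

On $\beta_j\ge0$, the $j$th summand is the same function for all $X_j\le-\delta$. Conversely, $(X_j+\delta)^+$ is the smallest value of $\sqrt T\beta_j\ge0$ beyond which that summand is affine. Observing $Q_T$ on the whole feasible set is therefore equivalent to observing the $(X_j+\delta)^+$, and Theorems 1--3 apply with this $\delta$. They now cover every estimator that uses multipliers, Hessians or any other information obtained from $Q_T$ at feasible points. The best of these has worst-case mean squared error $q^{1/2-o(1)}/T$ for $\tau$, against $1/T$ for the unconstrained estimator.

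This does not contradict FR, whose assumptions exclude this criterion. It shows that their equivalence between feasible and unconstrained statistics can fail for a criterion that is exactly quadratic over any fixed number of standard errors around its maximizer.

\subsection{One Curved Constraint}

The power $\sqrt q$ reflects the shape of the orthant. A single curved constraint can cost more.

\medskip
\noindent\textbf{Proposition 2:} Let $K\subset\R^d$ be closed and convex, let $Y\sim N(\eta,\mathrm{Id}_d)$ with $\eta\in K$, and observe only the Euclidean projection of $Y$ onto $K$. The minimax mean squared error for $\eta_1$ is at most $d$. For $K=\{\eta:\eta_1\ge\|(\eta_2,\dots,\eta_d)\|\}$ and large $d$, it is at least an absolute constant times $d$.\hfill$\square$

\section{Conclusion}

In the just-identified Gaussian boundary experiment, the Newton step of FR cannot be replaced by simulation. Simulation recovers part of what the constraint hides, and Theorems 1--3 give the exact order of that part. We have not computed the leading constants, and the rules attaining our bounds are meant to establish sharpness rather than for practical use. Sharp rates for correlated constraints, and for over-identified models with $v\in\mathrm{range}(D)$, remain open.

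\appendix
\section{Proofs of Main Results}

Write $\F f(t)=\int e^{itx}f(x)\,dx$. Besides the Plancherel and Hausdorff-Young theorems, we use three classical facts.

\smallskip
\noindent\emph{Paley-Wiener} (Koosis, 1998). A function that is analytic and $O(1/(1+|z|))$ in the upper (lower) half-plane has boundary values $\F f$, with $f\in L^2$ vanishing on the negative (positive) axis.

\noindent\emph{Van der Corput} (Stein, 1993, Chapter VIII). If $\varphi''\ge\lambda>0$ on an interval and $A$ is smooth, positive and monotone there, then $|\int e^{\pm i\varphi}A|\le C\lambda^{-1/2}\sup A$.

\noindent\emph{Landau-Kolmogorov} (Schoenberg and Cavaretta, 1970). On a half-line, for $0\le j\le J$, we have $\|f^{(j)}\|_\infty\le C_J\|f\|_\infty^{1-j/J}\|f^{(J)}\|_\infty^{j/J}$.

\smallskip
The standard normal density and distribution function are denoted by $\phi$ and $\Phi$.

\begin{proof}[Proof of Proposition 1]
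If $v\notin\mathrm{range}(D)$, choose a matrix $A$ with $AD=\mathrm{Id}$ and $Av=0$. Then $\hat\eta=A(Y^r-\mathcal J^{-1}\delta^0)$ has law $N(\eta,A\Sigma A')$.

Now let $v=D\eta_0$, and suppose $\hat\eta-\eta$ has the same characteristic function $\Psi$ for all $\eta\in\mathcal E$. Choose a small nonzero multiple $s$ of $\eta_0$ with $\Psi(s)\ne0$. The function $F(\eta)=E_\eta e^{is'\hat\eta}$ is a Gaussian integral of a bounded function, so it is real analytic on $\R^{d_\theta}$. It equals $\Psi(s)e^{is'\eta}$ on the open set $\mathcal E$, and hence everywhere. At $\eta=-x\eta_0$, write $Y=Y^0-xv$, where the law of $Y^0$ is free of $x$. On $\{Y^0_1<x\}$ we have $Y^r=Y^0-vY_1^0$. Thus $F(-x\eta_0)$ converges as $x\to\infty$, whereas $\Psi(s)e^{-ixs'\eta_0}$ does not.
\end{proof}

Lemmas 1 and 2 rest on the following factorization.

\medskip
\noindent\textbf{Lemma A:} Let $s=\pm\delta$, let $a$ be large, and put $N=e^{a^2/4+sa/2}$ and $k_s(t)=e^{ist-t^2/2}$. There are bounded analytic functions $n,m$ on the upper half-plane that extend analytically to a neighborhood of $0$, with $n(0)=m(0)=1$. Their boundary values are locally absolutely continuous, are conjugated by $t\mapsto-t$, and satisfy the following.

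\noindent(i) The function $r=k_sn-\bar m$ vanishes on $[-a,a]$, and $|n(t)|\le CNe^{-(a^2-t^2)/8}$ there. For $|t|\ge a$, $|n|=N$ and $|m|=\eps N$.

\noindent(ii) $|n'/n|+|m'/m|\le Cw_a$, where $w_a(t)=a+a\bigl||t|/a-1\bigr|^{-1/4}+\bigl||t|/a-1\bigr|^{-1/2}$.

\noindent(iii) On $[-1,1]$, $|n^{(j)}|\le Ca^j$ for $j\le3$ and, with $\kappa=a/\pi+s/2$,
\[
n(t)=1-i\kappa t+\Bigl(\frac14+\frac s{4a}-\frac{\kappa^2}2\Bigr)t^2+O(a^3|t|^3).
\]
(iv) For all real $x$,
\[
\Bigl|\int_{|t|>a}e^{-itx}\frac{n(t)}{t^2}\,dt\Bigr|\le\frac{CN}{a^2},\qquad\Bigl|\int_{|t|>a}e^{-itx}\frac{\bar m(t)}{t^2}\,dt\Bigr|\le\frac{C\eps N}{a^2}.
\]

\begin{proof}[Proof of Lemma A]
For $\mathrm{Im}\,z>0$, with principal branches, let
\begin{gather*}
U(z)=\frac i{4\pi}\int_{-a}^a\frac{a^2-y^2}{z-y}\,dy=\frac i{4\pi}\Bigl\{(a^2-z^2)\log\frac{z+a}{z-a}+2az\Bigr\},\qquad\Lambda(z)=-iz-\sqrt{a^2-z^2},\\
n=\exp\Bigl\{\frac{a^2}4-U+\frac s2(a+\Lambda)\Bigr\},\qquad m=\exp\Bigl\{-\frac{a^2}4+U+\frac s2(a+\Lambda)\Bigr\}.
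\end{gather*}
The real part of $U$ is the Poisson integral of $(a^2-t^2)^+/4$, so it is bounded. The numbers $-iz$ and $\sqrt{a^2-z^2}$ lie in the same quadrant, and their squares differ by $a^2$, so $|\Lambda|\le a$. Thus $n$ and $m$ are bounded. Both $U$ and $\Lambda$ continue analytically across $(-a,a)$. On the real line, $U=(a^2-t^2)^+/4+i\tilde u$, where $\tilde u$ is continuous and odd, and
\[
\tilde u'(t)=\frac a\pi-\frac t{2\pi}\log\Bigl|\frac{t+a}{t-a}\Bigr|,\qquad
\Lambda(t)=\begin{cases}-it-\sqrt{a^2-t^2},&|t|\le a,\\-i\{t-\mathrm{sgn}(t)\sqrt{t^2-a^2}\},&|t|\ge a.\end{cases}
\]

For $|t|\le a$ we get $\bar m/n=\exp\{-a^2/2+2\,\mathrm{Re}\,U-is\,\mathrm{Im}\,\Lambda\}=k_s$. With $y=\sqrt{a^2-t^2}$, we also get $|n|/N=e^{-y^2/4-sy/2}\le e^{s^2/2}e^{-y^2/8}$. For $|t|\ge a$, both $U$ and $\Lambda$ are purely imaginary. This proves (i). The first two terms of $w_a$ dominate $|U'|$, and the first and third dominate $|\Lambda'|$, which proves (ii). On $[-1,1]$,
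\[
\log n(t)=\frac{t^2}4+\frac s2\bigl(a-\sqrt{a^2-t^2}\bigr)-i\Bigl(\tilde u(t)+\frac{st}2\Bigr).
\]
This has bounded real part, first derivative $O(a)$, and bounded second and third derivatives. Taylor's formula gives (iii).

For (iv), symmetry lets us consider only $t>a$. There $n=Ne^{-i\varphi_+}$ and $\bar m=\eps Ne^{-i\varphi_-}$, with $\varphi_\pm=\tilde u\pm\frac s2(t-\sqrt{t^2-a^2})$. Differentiation gives
\[
\tilde u''(t)=\frac1\pi\sum_{j\ge1}\frac{2j}{2j+1}\Bigl(\frac at\Bigr)^{2j+1}\ge\frac{2a^3}{3\pi t(t^2-a^2)},\qquad|\varphi_\pm''-\tilde u''|=\frac{|s|a^2}{2(t^2-a^2)^{3/2}}.
\]
For $t\ge a+1$, the second quantity is at most $Ca^{-1/2}$ times the first. Hence $\varphi''_\pm\ge c(a/t)^3$, and adding $tx$ to the phase does not affect this. By van der Corput's inequality, the integral of $e^{-i(tx+\varphi_\pm)}t^{-2}$ over $[2^j(a+1),2^{j+1}(a+1)]$ has modulus at most $C2^{3j/2}(2^ja)^{-2}$. These bounds sum over $j\ge0$ to $Ca^{-2}$, and $[a,a+1]$ contributes at most $a^{-2}$.
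\end{proof}

\begin{proof}[Proof of Lemma 1]
Apply Lemma A with $s=-\delta$, so that $N/a^2=M_a$. By Paley-Wiener, there is a real $\gamma\in L^2$, vanishing on $(-\infty,0]$, with
\[
\F\gamma(t)=-\{n(t)-1+i\kappa t\}/t^2.
\]
Set $G_a(x)=\gamma(x)+x^--\kappa\1\{x\le0\}$.

To bound $\gamma$, split $\F\gamma$ into four pieces and invert each. Its restriction to $[-1,1]$ contributes $O(a^2)$, by (iii). The piece $(1-i\kappa t)t^{-2}\1\{|t|>1\}$ contributes $O(a)$, since the sine integral is bounded. The piece $-nt^{-2}\1\{1<|t|\le a\}$ contributes at most $CN\int_1^ae^{-(a^2-t^2)/8}t^{-2}dt\le CN/a^3$, by (i). The piece $-nt^{-2}\1\{|t|>a\}$ contributes at most $CN/a^2$, by (iv). So $\gamma$ has a version bounded by $CM_a$.

For real $h$, let $B(h)=E_hG_a(X)$. This is the convolution of $G_a$ with $\phi(\cdot+\delta)$, whose transform is $k_{-\delta}$. In the sense of tempered distributions,
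\[
\F(G_a'')=(n-1+i\kappa t)+1-i\kappa t=n,\qquad\text{so}\qquad\F(B'')=k_{-\delta}n=\bar m+r.
\]
Let $B_1$ be the inverse transform of the integrable function $-r/t^2$. Then $(B-B_1)''$ has transform $\bar m$. Applying Paley-Wiener to $\overline{m(\bar z)}/(1+iz)$ in the lower half-plane shows that this distribution is supported on $(-\infty,0]$. Hence $B-B_1$ is affine on $(0,\infty)$. As $h\to\infty$, $B(h)\to0$ because $\gamma\in L^2$, and $B_1(h)\to0$ by the Riemann-Lebesgue lemma. So $B=B_1$ on $(0,\infty)$. Finally, (i) and (iv) give
\[
|B_1|\le N\int_a^\infty e^{-t^2/2}t^{-2}\,dt+C\eps N/a^2\le Cb_a.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma 2]
\emph{Step 1: a signed density.} Apply Lemma A with $s=\delta$ at the cutoffs $a_j=a+j/a$, $j=0,1,2$, obtaining $n_j,m_j,r_j$. The corresponding values of $N$ and $\eps$ are within constant factors of $N=e^{a^2/4+\delta a/2}$ and $\eps$. Write $n_*=n_0-2n_1+n_2$, and define $m_*$ and $r_*$ in the same way. By Paley-Wiener, $n_*(t)/(it)=\F\rho(t)$ for a real $\rho\in L^2$ supported on $[0,\infty)$. The second differences of $\kappa$, $\kappa^2$ and $1/a_j$ are $0$, $2/(\pi a)^2$ and $O(a^{-5})$. Lemma A(iii) therefore gives
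\begin{equation}\label{taylor}
\F\rho(t)=iAt+O(a^3t^2)\quad\text{for }|t|\le1,\qquad A=(\pi a)^{-2}(1+o(1)).
\end{equation}
Let $f=\phi(\cdot-\delta)*\rho$. Then $\F f=k_\delta\F\rho=\bar m_*/(it)+r_*/(it)$. Since $m_*(0)=0$, the first term is the transform of a function supported on the negative axis. Hence
\[
f=f_*\ \text{ a.e.\ on }(0,\infty),\qquad\text{where }\F f_*=r_*/(it)\text{ vanishes on }[-a,a].
\]

\emph{Step 2: weighted norms.} Put $\|g\|_{(a)}^2=a\int(1+|x|/a)^{3/2}g(x)^2dx$. We claim that $\|g\|_{(a)}\le CK$ whenever $\F g$ is locally absolutely continuous and
\begin{equation}\label{crit}
|\F g(t)|\le\frac K{a+|t|},\qquad|(\F g)'(t)|\le\frac K{a+|t|}\sum_{j=0}^2w_{a_j}(t).
\end{equation}
The first bound gives $a\|g\|_2^2\le CK^2$, which handles $|x|\le a$. By the second bound, $(\F g)'$ is the sum of a function with $L^2$ norm at most $CKa^{1/2}$ and a function with $L^{3/2}$ norm at most $CKa^{-1/3}$. The latter accounts for the last term of each $w_{a_j}$. By Plancherel and Hausdorff-Young, $xg=g_1+g_2$ with $\|g_1\|_2\le CKa^{1/2}$ and $\|g_2\|_3\le CKa^{-1/3}$. By H\"older's inequality, the region $|x|>a$ contributes at most
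\[
Ca^{-1/2}\int_{|x|>a}|xg|^2|x|^{-1/2}dx\le C\bigl(a^{-1}\|g_1\|_2^2+a^{-2/3}\|g_2\|_3^2\bigr)\le CK^2,
\]
which proves the claim.

Lemma A(i) gives $|n_j(t)/t|\le CN/(a+|t|)$ for $|t|\ge1$. Together with parts (ii) and (iii), this shows that $\rho$ satisfies \eqref{crit} with $K=CN$. For $|t|\ge a_j$ we have $|k_\delta|\le\eps$ and $|k_\delta'|\le Ca\eps$, so $|r_j|\le C\eps N$ and $|r_j'|\le C\eps Nw_{a_j}$. Thus $f_*$ satisfies \eqref{crit} with $K=C\eps N$. Using Cauchy-Schwarz for the first inequality, we conclude that
\begin{equation}\label{norms}
\|\rho\|_1\le2\|\rho\|_{(a)}\le CN,\qquad\|f_*\|_{(a)}\le C\eps N.
\end{equation}
Cauchy-Schwarz also gives $\int_0^\infty\log(2+h)|\rho(h)|\,dh<\infty$. By \eqref{taylor}, $\int\rho=\int f=0$.

\emph{Step 3: mass and mean on the negative axis.} For $\alpha>0$ and $j=0,1$, Plancherel gives
\begin{equation}\label{abel}
\Bigl|\int_0^\infty x^je^{-\alpha x}f(x)\,dx\Bigr|=\frac1{2\pi}\Bigl|\int_{|t|>a}\frac{\F f_*(t)}{(\alpha+it)^{j+1}}\,dt\Bigr|\le\frac{C\eps N}{a^{j+1}}.
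\end{equation}
Taking $j=0$ and $\alpha\to0$ yields $|\int_{-\infty}^0f|\le C\eps N/a$. Similarly,
\[
\int_\R xe^{-\alpha|x|}f(x)\,dx=\int_\R\frac{\F f(t)}{it}\,\frac{2\alpha t^2}{\pi(\alpha^2+t^2)^2}\,dt\longrightarrow A\qquad(\alpha\to0).
\]
Indeed, the last factor is a probability density concentrating at zero, while $\F f(t)/(it)$ is bounded and tends to $A$ there. Since $\rho$ is integrable and $\psi$ is bounded on $(0,\infty)$, the function $x^-f$ is integrable. Subtracting the integral over the positive axis and using \eqref{abel} with $j=1$, we obtain
\begin{equation}\label{mean}
\int\psi\rho=\int x^-f(x)\,dx=-A+O(\eps N/a^2)=-A(1+o(1)),
\end{equation}
because $\eps N\to0$.

\emph{Step 4: the priors.} Let $\mu=c_1\rho/N$, with the constant $c_1$ small enough that $\|\mu\|_1\le1$. Let $\bar p(h)=(2a)^{-1}(1+h/a)^{-3/2}$, a probability density on $(0,\infty)$. Define
\[
p_1=\mu^++(1-\|\mu\|_1/2)\bar p,\qquad p_0=\mu^-+(1-\|\mu\|_1/2)\bar p,\qquad\omega=c_1A/N\asymp b_a.
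\]
Parts (ii) and (iii) follow from \eqref{mean}, \eqref{taylor} and Step 2. Since $p_0\ge\bar p/2$, the density of $P_0$ at $x>0$ is at least $ca^{-1}(1+x/a)^{-3/2}$, as one sees by integrating over $h\in[x,x+1]$. Likewise, its atom at zero has mass at least $c/a$. By \eqref{norms} and Step 3,
\[
\chi^2(P_1,P_0)\le\frac C{N^2}\Bigl\{\|f_*\|_{(a)}^2+a\Bigl(\int_{-\infty}^0f\Bigr)^2\Bigr\}\le C\eps^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem 1]
If $b_a\asymp b$, then $a=2\sqrt{\log(1/b)}+O(1)$, and by \eqref{scales} $M_a$ has the order stated in the theorem. For the upper bound, take
\begin{equation}\label{rule}
\hat h=X+G_a(X)-\delta.
\end{equation}
This is constant on $\{X\le0\}$, so it is a rule. Its bias is at most $Cb_a$. It differs from $X^+$ by at most $CM_a$, so its standard deviation is at most $CM_a$. Choose $a$ to make the bias bound equal to $b$.

For the lower bound, let a rule have bias at most $b\le1$ and standard deviation at most $S$. Put $R=X^+-\delta-\hat h$. Since $X^+=X+X^-$, we have $|E_hR-\psi(h)|\le b$ and $E_hR^2\le C(1+S)^2$. Write $E_i$ for expectation when $h\sim p_i$. Lemma 2 and Cauchy-Schwarz give
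\[
cb_a-2b\le|E_1R-E_0R|\le\{\chi^2(P_1,P_0)\,E_0R^2\}^{1/2}\le C\eps(1+S).
\]
Choosing $a$ with $cb_a=4b$ shows that $1+S$ is at least a constant times $b_a/\eps=M_a$.
\end{proof}

\begin{proof}[Proof of Theorem 2]
\emph{Lower bound.} We have $\Phi(h/\sqrt V)-\frac12=\frac1{2\pi}\int t^{-1}\sin(th)e^{-Vt^2/2}dt$. Lemma 2(iii) justifies Fubini's theorem and gives
\[
\int\Phi(h/\sqrt V)\mu(h)\,dh=\frac\omega{\sqrt{2\pi V}}+O\Bigl(\frac{\omega a^5}V+e^{-V/2}\Bigr).
\]
Choose $a$ with $M_a=C_0\sqrt V$ for a large constant $C_0$. Then $a=\sqrt{2\log V}+O(1)$, $\eps\asymp\Delta(V)$ and $b_a/\sqrt V=C_0\eps$. By Lemma 2(i), $d_{TV}(P_0,P_1)\le C\eps$. Taking $C_0$ and then $V$ large enough, we get
\begin{equation}\label{gap}
\int\Phi(h/\sqrt V)\mu(h)\,dh\ge d_{TV}(P_0,P_1)+2\eps.
\end{equation}
If a rule has worst-case Kolmogorov error $d$, then $|P_h(\hat h>0)-\Phi(h/\sqrt V)|\le d$ for all $h>0$. The left side of \eqref{gap} is then at most $d_{TV}(P_0,P_1)+2d$, so $d\ge\eps$. Adding independent Gaussian noise to a rule shows that $\Delta_K$ is nonincreasing. It is therefore positive for every $V>0$.

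\emph{Upper bound, Step 1: localizing the corrector.} Let $L=V^{1/8}$. Fix a smooth $\chi:\R\to[0,1]$ that equals one on $(-\infty,1]$ and zero on $[2,\infty)$. Consider any $a$ with $V^{1/3}\le M_a\le V^{1/2}$, so that $1/\eps\le V^2=L^{16}$ for large $V$.

The function $B(h)=E_hG_a(X)$ has derivatives $B^{(j)}(h)=E_h[G_a(X)H_j(Z)]$, where $H_j$ is the $j$th Hermite polynomial. In particular, $|B^{(16)}|\le CM_a$ on $(0,\infty)$. Landau-Kolmogorov gives $|B^{(j)}|\le Cb_a\eps^{-j/16}\le Cb_aL^j$ there, and hence
\[
|E_h[G_a(X)Z^j]|\le Cb_aL^j,\qquad j\le16,\ h>0.
\]
Let $g(y)$ be either $\chi(y)$ or $y\chi(y)$. Expand $g(X/L)$ to degree $15$ around $(h+\delta)/L$. The coefficient of $Z^j$ is $O(L^{-j})$ and the remainder is $O(|Z|^{16}L^{-16})$, uniformly in $h>0$. Thus
\[
|E_h[G_a(X)g(X/L)]|\le Cb_a+CM_aL^{-16}\le Cb_a.
\]
Now define
\[
R_{1,a}(x)=x^--G_a(x)\chi(x/L),\qquad R_{2,a}(x)=(x^-)^2-(\kappa-x)G_a(x)\chi(x/L).
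\]
For $x\le0$ these equal $\kappa$ and $\kappa^2$, so they are functions of $x^+$. They vanish for $x\ge2L$, and for $j=1,2$,
\begin{equation}\label{R}
|R_{j,a}|\le CL^{j-1}M_a,\qquad\sup_{h>0}|E_hR_{j,a}(X^+)-E_h(X^-)^j|\le CL^{j-1}b_a.
\end{equation}

\emph{Step 2: the randomization.} Let $\sigma^2=V-1$ and $v_0=E[Z^2\mid|Z|\le\log V]$. Define $a_*$ by $M_{a_*}=\sqrt V$. For $|z|\le\log V$, define $a(z)$ by $M_{a(z)}=c_2\sqrt V/(1+\lfloor|z|\rfloor)$, with $c_2$ a small constant. Given $X^+=y$, draw $\zeta$ from
\[
p(z\mid y)=\phi(z-y/\sigma)+\1\{|z|\le\log V\}\,\phi(z)\Bigl[-\frac{zR_{1,a(z)}(y)}\sigma+\frac{(z^2-v_0)R_{2,a_*}(y)}{2\sigma^2}\Bigr],
\]
and set $\hat h=\sigma\zeta-\delta$.

We check that $p(\cdot\mid y)$ is a density. It integrates to one, because the first term in brackets is odd and the second is centered. The bracket vanishes for $y\ge2L$. For $y<2L$ and $|z|\le\log V$, the ratio $\phi(z-y/\sigma)/\phi(z)$ tends to one uniformly. By \eqref{R}, the bracket has modulus at most $Cc_2+CV^{-3/8}\log^2V$, which is below $1/2$ for small $c_2$ and large $V$.

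If $\zeta$ had density $E_h\phi(z-X/\sigma)$, then $\hat h$ would be exactly $N(h,V)$. By Taylor's formula,
\[
\phi(z-X/\sigma)=\phi(z-X^+/\sigma)+\phi(z)\Bigl[-\frac{zX^-}\sigma+\frac{(z^2-1)(X^-)^2}{2\sigma^2}\Bigr]
\]
up to a remainder of $L^1(dz)$ norm at most $C(X^-)^3/\sigma^3$. The moments of $X^-$ are bounded uniformly in $h>0$. Truncating at $\log V$ and replacing $1$ by $v_0$ cost less than any negative power of $V$. Hence, by \eqref{R}, the total variation error is at most
\[
\frac C\sigma\int_{|z|\le\log V}|z|\,b_{a(z)}\phi(z)\,dz+\frac{CLb_{a_*}}{\sigma^2}+CV^{-3/2}.
\]
Uniformly in $z$ we have $a(z)=\sqrt{2\log V}+O(1)$, so \eqref{scales} gives $b_{a(z)}\le C(1+|z|)\sqrt V\Delta(V)$. The first term is therefore at most $C\Delta(V)$. The second is $V^{-11/8+o(1)}$, while $\Delta(V)=V^{-1+o(1)}$. Since $\Delta_K\le\Delta_{TV}$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary 1]
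By adding noise, it suffices to treat large $V$. Let $p_0,p_1$ be the priors in \eqref{gap}. The vector $Y^r$ is a function of $(X^+,Y^\circ)$, where $Y^\circ$ collects the last $d_\beta-1$ coordinates of $Y-vY_1$. Since $D$ is invertible, we may parametrize $\mathcal E$ by $h$ and the vector $\nu$ of the last $d_\beta-1$ coordinates of $D\eta$.

Draw $h\sim p_i$ and, independently, $\nu\sim N(0,\lambda\,\mathrm{Id})$. Then $(X^+,Y^\circ-\nu)$ is independent of $\nu$, and its law does not involve $\lambda$. By dominated convergence, the total variation distance between the laws of $(X^+,Y^\circ)$ and $(X^+,\nu)$ tends to zero as $\lambda\to\infty$. Fix $\lambda$ so large that the two mixture laws of $Y^r$ are within $d_{TV}(P_0,P_1)+\eps$ of each other. By Assumption B and dominated convergence, the same bound holds in the limit for the mixture laws of $\hat\beta^r_T$. The prior mass of $\{\theta_T\notin\Theta\}$ tends to zero and can be ignored.

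Let $d$ be the left side of the inequality in the corollary. Note that $h=\sqrt T\{\xi(\theta_T)-\xi(\theta^0)\}$. By Fatou's lemma, the probability of $\{\hat\xi_T>\xi(\theta^0)\}$ under mixture $i$ is within $d+o(1)$ of $\int\Phi(h/\sqrt V)p_i(h)\,dh$. Then \eqref{gap} gives $2d\ge\eps$. For the upper bound, apply the rule of Theorem 2 to $\sqrt T(\hat\beta^r_{1,T})^+/\sigma_1$ and set $\hat\xi_T=\xi(\theta^0)+\hat h/\sqrt T$.
\end{proof}

\begin{proof}[Proof of Theorem 3]
If $a^2=\log q+O(1)$, then $\eps^2\asymp1/q$ and $b_a^2$ has the order stated in the theorem. Averaging \eqref{rule} over the coordinates gives a mean squared error of at most $C(b_a^2+M_a^2/q)\le Cb_a^2$.

For the lower bound, draw the $h_j$ independently from $p_i$. Since $1+\chi^2$ is multiplicative over products, we can choose $a^2=\log q+O(1)$ so that $d_{TV}(P_0^{\otimes q},P_1^{\otimes q})\le1/2$. Let $\hat h$ have worst-case mean squared error $\mathcal R$. Put $R=q^{-1}\sum_jX_j^+-\delta-\hat h$ and $\psi_i=\int\psi p_i$. With $Z_j=X_j-h_j-\delta$,
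\[
R-\psi_i=(\bar h-\hat h)+\frac1q\sum_j(Z_j+X_j^--\psi_i).
\]
Under prior $i$, the summands are independent and centered with bounded variance. So $E_i(R-\psi_i)^2\le2\mathcal R+C/q$. On the other hand, the test that picks the $\psi_i$ nearest to $R$ errs with probability at least $1/4$ under one of the priors. By Lemma 2(ii),
\[
2\mathcal R+C/q\ge(\psi_1-\psi_0)^2/16\ge cb_a^2.
\]
Since $qb_a^2\to\infty$, the result follows.
\end{proof}

\begin{proof}[Proof of Proposition 2]
Projection onto $K$ is a contraction that fixes $\eta$, which gives the upper bound. For the cone, let $p=d-1$ and write $\eta=(\eta_1,\tilde\eta)$ and $Y=(Y_1,\tilde Y)$. Under the first prior, $\eta_1=7\sqrt p/12$ and $\tilde\eta=0$. Under the second, $\eta_1=\sqrt p/2$ and $\tilde\eta$ is uniform on the sphere of radius $5\sqrt p/12$. Both priors are supported on the interior of $K$.

Under either prior, $|Y_1|<\|\tilde Y\|$ with probability tending to one, and the projection is then $\frac12(Y_1+\|\tilde Y\|)(1,\tilde Y/\|\tilde Y\|)$. The direction $\tilde Y/\|\tilde Y\|$ is uniform and independent of $Y_1+\|\tilde Y\|$. In both cases
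\[
Y_1+\|\tilde Y\|=19\sqrt p/12+Z+e,\qquad e=\|\tilde Y\|-(E\|\tilde Y\|^2)^{1/2},
\]
with $Z$ standard normal and independent of $e$. Since $\mathrm{Var}\|\tilde Y\|^2\le4E\|\tilde Y\|^2$, we have $E|e|\le2$. The total variation distance between $N(e,1)$ and $N(e',1)$ is $2\Phi(|e-e'|/2)-1$, which is concave in $|e-e'|$. So the two laws of the projection are within $2\Phi(2)-1+o(1)$ in total variation, which is bounded away from one. The values of $\eta_1$ differ by $\sqrt p/12$, and the testing argument in the proof of Theorem 3 completes the proof.
\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Andrews, D.W.K. (1999). Estimation when a parameter is on a boundary. \emph{Econometrica} 67, 1341--1383.

Andrews, D.W.K. (2000). Inconsistency of the bootstrap when a parameter is on the boundary of the parameter space. \emph{Econometrica} 68, 399--405.

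Cai, T.T. and M.G. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics} 39, 1012--1041.

Calzolari, G., G. Fiorentini and E. Sentana (2004). Constrained indirect estimation. \emph{Review of Economic Studies} 71, 945--973.

Derumigny, A. and J. Schmidt-Hieber (2023). On lower bounds for the bias-variance trade-off. \emph{Annals of Statistics} 51, 1510--1533.

Doss, H. and J. Sethuraman (1989). The price of bias reduction when there is no unbiased estimate. \emph{Annals of Statistics} 17, 440--442.

Frazier, D.T. and E. Renault (2020). Indirect inference with(out) constraints. \emph{Quantitative Economics} 11, 113--159. arXiv:1607.06163.

Fry, J. (2026). Uniformly valid inference under interactive and high-dimensional constraints. arXiv:2608.22002.

Gallant, A.R. and G. Tauchen (1996). Which moments to match? \emph{Econometric Theory} 12, 657--681.

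Gourieroux, C., A. Monfort and E. Renault (1993). Indirect inference. \emph{Journal of Applied Econometrics} 8, S85--S118.

Gourieroux, C., E. Renault and N. Touzi (2000). Calibration by simulation for small sample bias correction. In \emph{Simulation-Based Inference in Econometrics}. Cambridge University Press.

Greenshtein, E. and Y. Ritov (2026). Empirical Bayes estimation of the mean of a function of the latent variable with applications to the treatment of nonresponse. arXiv:2607.07516.

Hirano, K. and J.R. Porter (2012). Impossibility results for nondifferentiable functionals. \emph{Econometrica} 80, 1769--1790.

Ketz, P. (2018). Subvector inference when the true parameter vector may be near or at the boundary. \emph{Journal of Econometrics} 207, 285--306.

Koosis, P. (1998). \emph{Introduction to $H_p$ Spaces}, 2nd ed. Cambridge University Press.

Krein, M.G. (1958). Integral equations on a half-line with kernel depending upon the difference of the arguments. \emph{Uspekhi Matematicheskikh Nauk} 13(5), 3--120.

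Liu, R.C. and L.D. Brown (1993). Nonexistence of informative unbiased estimators in singular problems. \emph{Annals of Statistics} 21, 1--13.

Low, M.G. (1995). Bias-variance tradeoffs in functional estimation problems. \emph{Annals of Statistics} 23, 824--835.

Polyanskiy, Y. and Y. Wu (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Schoenberg, I.J. and A. Cavaretta (1970). Solution of Landau's problem concerning higher derivatives on the halfline. Mathematics Research Center report, University of Wisconsin.

Smith, A.A. (1993). Estimating nonlinear time-series models using simulated vector autoregressions. \emph{Journal of Applied Econometrics} 8, S63--S84.

Stein, E.M. (1993). \emph{Harmonic Analysis}. Princeton University Press.

Tai, W.M. and B. Aragam (2023). Learning mixtures of Gaussians with censored data. arXiv:2305.04127.

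\endgroup

\end{document}
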